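# InstaHide's Computational Security When Mixing Two Private Images

Claude

*Autonomous unpublished manuscript*

## Abstract

InstaHide protects training images by mixing them with public images and erasing the sign of each pixel. Its theory consists of attacks and of hardness results for instances that the scheme does not generate. We give a security reduction for the scheme itself.

Let each sample contain $k$ out of $N$ public images with $d$ pixels, where $d\log k\le ck\log N$, and let samples be stored at finite precision. Assume that Learning With Errors is hard. We show that an efficient attacker who holds the whole public set and any polynomial number of samples cannot distinguish InstaHide from an ideal scheme. In that scheme, all but an arbitrarily small fraction of the public images in each sample are replaced by fresh secret ones. The private images are arbitrary, and the public images may be any Gaussian-perturbed dataset of bounded norm. For this class the condition on $d$ is optimal up to a factor $O(\log k)$.

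When pairs of $n$ Gaussian private images are mixed, $O(n\log n)$ samples let an unbounded attacker recover every image almost to machine precision. Every efficient attacker with $m\ge n\log n$ samples has mean squared error $\Omega(n/m)$, and this is tight up to a logarithm for $m\le n^2$. In this regime InstaHide is information-theoretically insecure but computationally secure on average.

## 1 Introduction

InstaHide [HSLA20] encodes a training set before it is shared. Each synthetic image combines a few private images with $k$ images chosen secretly from a public set of size $N$, and the signs of its pixels are then randomized. The designers based their security argument on the difficulty of vector subset sum: an attacker should be unable to find the public images and subtract them.

Later work produced attacks. Carlini et al. [CDG+21] reconstructed the images of the InstaHide challenge by treating the public images as noise. Chen, Li, Song and Zhuo [CLSZ21] showed that Gaussian public images can be identified once the number of pixels satisfies $d\ge \mathrm{poly}(k)\log N$. In that regime Huang, Song, Tao, Yin, Zhang and Zhuo [HST+20] recovered all $n$ private images from $O(n\log n)$ mixtures of two private images, in exponential time.

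The last paper also proves that one step of its attack is NP-hard. It concludes that InstaHide is computationally secure in the worst case, and asks for an average-case lower bound. Worst-case hardness does not protect a user, because the encoder chooses the instance at random. Likewise, [CLSZ21] ask whether any security claim for InstaHide can be based on a plausible average-case assumption. We study the following question.

> *When the synthetic images determine the private images, can InstaHide still hide them from every efficient attacker?*

The answer is yes, provided that enough public images are mixed. It rests on the worst-case hardness of lattice problems.

**Contributions.**

- We prove a simulation theorem for InstaHide, with no noise added to the samples. Against efficient attackers, the scheme is at least as private as a Gaussian mechanism. One public set can be reused for any polynomial number of samples.
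- For two private images we determine, up to a logarithm, the best error that an efficient attack can achieve. We separate it from the error of an unbounded attack.
- We show that our requirement on the number of mixed public images is nearly optimal.

### 1.1 Our result

A synthetic image is $|z_e+k^{-1/2}\sum_{i\in S_e}p_i|$, rounded to $b$ binary places. Here $z_e$ is the private contribution, $p_1,\dots,p_N$ are the public images, and $S_e$ is a random $k$-subset. Each $p_i$ is a bounded vector plus a standard Gaussian vector. The attacker knows all the $p_i$.

**Theorem 1.1** (Informal version of Theorem 3.1). *Assume LWE, and let $d\log k\le ck\log N$. For every constant $\eta>0$, whatever an efficient attacker computes from the public set and polynomially many synthetic images can be simulated from the vectors $z_e+\mathcal N(0,(1-\eta)I_d)$, with independent secret noise in each.*

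**Theorem 1.2** (Informal version of Theorems 4.1, 4.3 and 4.4). *In the same regime, let all images be Gaussian and let $z_e=(x_i+x_j)/\sqrt2$ for a random pair of private images.*

1. *An unbounded attacker recovers all private images to accuracy $O(2^{-b}\log n)$ from $O(n\log n)$ samples, if $d=\Omega(k)$ and $b\ge C\log^2N$.*
2. *With $m\ge n\log n$ samples, no efficient attacker estimates even one private image with mean squared error $o(n/m)$.*
3. *For $Cn\log n\le m\le n^2$, an efficient attacker achieves mean squared error $O((n/m)\log(m/n))$, up to pixel signs.*

The separation is sharpest when private and public images have equal weights. An unbounded attacker then recovers every image, while an efficient one does no better than a constant guess (Remark 4.5). This needs only the hardness of approximating lattice problems within polynomial factors.

Our theorems do not cover the challenge parameters, where $k=4$ and the scheme is broken. They also do not show that the regression step of [HST+20] is hard on its own. They show that the whole recovery problem is hard on the instances that InstaHide generates.

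### 1.2 Related work

**InstaHide.** Further attacks appear in [CSTZ22, LXW+22]. Privacy guarantees are known for a variant that adds fresh noise to each sample [BGC+21], and [HLM26] bounds the invertibility of instance encoders. We know of no earlier reduction from a standard cryptographic assumption to attacking InstaHide. Our privacy corollary uses the computational differential privacy of [MPRV09].

**Lattices and Gaussian data.** The pseudorandomness of modular subset sums was studied in [IN96]. The works closest to ours in technique are by Gupte, Vafa and Vaikuntanathan [GVV22, GVV24] and by Vafa and Vaikuntanathan [VV25]. They derive lattice-based hardness for Gaussian mixtures, for Gaussian sparse regression when the solution is not identifiable, and for perceptron problems. From this line of work we take the lifting of a point of the torus to a Gaussian vector.

We also use two standard cryptographic ideas. One is to switch a public matrix to a lossy mode and apply a leftover hash lemma [GKPV10]. The other is to let rounding absorb small noise [BPR12].

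A leftover hash lemma would compare each public sum with a completely fresh one. That comparison is false for large $m$, because the samples reveal the empirical moments of the public set. Our main technical step isolates this leakage to arbitrary polynomial accuracy and reproduces it with a small fraction of the $k$ images. It uses the Hoeffding decomposition [Hoe48] and Maurey's empirical method [Pis81].

**Line graph reconstruction.** The attacks in Theorems 4.3 and 4.4 use the observation of [HST+20] that Whitney's theorem [Whi32] recovers the mixed pairs from their intersection sizes.

**Organizations.** Section 2 gives the model and the assumption. Section 3 presents the simulator. Section 4 treats two private images, and Section 5 lists open problems. Proofs are in the appendix.

**Notations.** We write $N=n_{\mathsf{pub}}$, $k=k_{\mathsf{pub}}$ and $n=n_{\mathsf{priv}}$. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. Logarithms are natural unless a base is shown.

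*Efficient* means computable by randomized circuits of size $N^{O(1)}$, and *negligible* means $N^{-\omega(1)}$. Two random variables are *$\epsilon$-indistinguishable* if every efficient test has advantage at most $\epsilon$ for all large $N$. As usual, real numbers are handled to polynomially many bits.

The density of $\mathcal N(0,vI_d)$ is $\gamma_v$, and $*$ denotes convolution. We write $f=e^{\pm\xi}g$ for $e^{-\xi}g\le f\le e^{\xi}g$. Absolute values of vectors are entrywise.

## 2 Preliminaries

**Definition 2.1** (Smoothed public set). A public set is *$R$-smoothed* if $p_i=a_i+g_i$ for $i\in[N]$, where all $a_i\sim P_i$ and $g_i\sim\mathcal N(0,I_d)$ are independent. Each $P_i$ is an efficiently samplable distribution on the Euclidean ball of radius $R$.

Taking $a_i=0$ gives the Gaussian images of [CLSZ21, HST+20]. Point masses $P_i$ give an arbitrary dataset that is perturbed once and then published. Images in $[-1,1]^d$ with pixel noise of variance $\tau^2$ correspond, after rescaling, to $R^2=d/\tau^2$.

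**Definition 2.2** (Synthetic images). Let $Q$ round each coordinate to the nearest multiple of $2^{-b}$. Given private contributions $z_1,\dots,z_m\in\mathbb R^d$, draw independent uniform $k$-subsets $S_e\subset[N]$ and put

$$r_e=\sum_{i\in S_e}p_i,\qquad y_e=\big|Q(z_e+r_e/\sqrt k)\big|.$$

We call $r_e$ the *mask*. The attacker receives $p=(p_i)_i$ and $(y_e)_e$.

**Definition 2.3** (Mixing two private images). Let $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ be independent. Sample $e$ uses an independent uniform pair $E_e=\{i,j\}$ and has $z_e=\lambda(x_i+x_j)$. Let $T_i$ be the number of samples that use $x_i$.

With $\lambda=1/\sqrt2$ and $R=0$, this is the model of [HST+20] with rounded outputs. With $\lambda=1/\sqrt k$, all $k+2$ images have equal weight.

**Problem 1** (Approximate recovery of one image). Output $\hat x$ such that, for some $i$, the error $\mathrm{err}(\hat x,x_i)=\frac1d\big\||\hat x|-|x_i|\big\|_2^2$ is small.

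The constant image with all pixels equal to $\sqrt{2/\pi}$ has expected error $1-2/\pi$.

**Definition 2.4** (Admissible parameters). The parameters are *admissible* if

$$\log^2N\le k\le N^{1/10},\qquad d\log k\le \frac{k\log N}{2000},\qquad R^2=o(k\log N),\qquad 1\le b\le\sqrt k.$$

We have not optimized the constants.

**Assumption 2.5** (LWE). Let $\ell=\lceil\sqrt k\rceil$. For each constant $C\ge1$, put $\alpha=2^{-b}N^{-C}$ and $q=\lceil2\sqrt\ell/\alpha\rceil$. Let $B\in\mathbb Z_q^{d\times\ell}$, $\mathbf s\in\mathbb Z_q^\ell$ and $t\in(\mathbb R/\mathbb Z)^d$ be uniform, and let $\mathbf e\sim\mathcal N(0,\alpha^2I_d)$. Every efficient test has negligible advantage in distinguishing $(B,\;B\mathbf s/q+\mathbf e\bmod 1)$ from $(B,t)$.

For these parameters, a distinguisher yields a quantum algorithm with polynomial overhead for the shortest independent vectors problem (SIVP). The algorithm achieves approximation factor $\tilde O(\ell/\alpha)$ on every $\ell$-dimensional lattice [Reg09, PRS17]. Hence Assumption 2.5 holds in each of the following cases.

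- $N=k^{O(1)}$, $b=O(\log N)$, and SIVP with polynomial factors is hard for polynomial-size quantum circuits.
- For some constant $\kappa>0$, SIVP with factor $2^{\ell^\kappa}$ is hard for quantum circuits of size $2^{\ell^\kappa}$, and $b+\log N=o(k^{\kappa/2})$. This allows $k=\mathrm{polylog}(N)$.

## 3 Replacing the Public Images by Secret Ones

**Theorem 3.1** (Main result). *Let the public set be $R$-smoothed, let the parameters be admissible, and suppose that Assumption 2.5 holds. Let $m\le N^{C_0}$, and fix constants $C>0$ and $\eta\in(0,1)$. There is an efficient simulator, which receives no private data, with the following property.*

*It outputs a public set $p'$ and, for each $e\in[m]$, a shift $c_e\in\mathbb R^d$ and a set $F_e\subset[N]$ with $|F_e|\ge(1-\eta)k$. Let*

$$f_e=\sum_{i\in F_e}\tilde p_{e,i},$$

*where the $\tilde p_{e,i}\sim P_i*\mathcal N(0,I_d)$ are fresh independent images. Let the private contributions $z$ and side information $\mathsf{aux}$ be efficiently samplable, independently of all other randomness. Then*

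$$\Big(\mathsf{aux},\,p,\,\big(Q(z_e+r_e/\sqrt k)\big)_e\Big)\quad\text{and}\quad\Big(\mathsf{aux},\,p',\,\big(Q(z_e+(c_e+f_e)/\sqrt k)\big)_e\Big)$$

*are $N^{-C}$-indistinguishable.*

The theorem gives the attacker the signs, so it also holds after they are erased. Each $f_e/\sqrt k$ contains an independent $\mathcal N(0,(1-\eta)I_d)$ summand. The simulated public set and samples are therefore a randomized function of

$$\big(z_e+\sqrt{1-\eta}\;g'_e\big)_{e\in[m]},\qquad g'_e\sim\mathcal N(0,I_d)\text{ independent}. \tag{1}$$

We fix the following parameters for the proof:

$$C_1=\lceil C+C_0\rceil+3,\qquad \beta=2^{-b}N^{-C_1},\qquad \alpha=2^{-b}N^{-2C_1},\qquad \delta=1/\log N,$$

$$J=5(C_1+3),\qquad \nu=6(J+C_1),\qquad s=\lfloor\eta k/J\rfloor-1,\qquad M=\lfloor N/k\rfloor.$$

The values of $\ell$ and $q$ are as in Assumption 2.5. The simulator is Algorithm 1, and its ingredients are defined in the next three subsections.

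> **Algorithm 1.** Simulate
>
> 1. Draw $B\in\mathbb Z_q^{d\times\ell}$ uniformly.
> 2. For $i\in[N]$, draw $u_i\sim\pi_i*D_0$ and set $p_i'=u_i+\mathcal N(0,2\delta^2\alpha^2I_d)$.
> 3. For $e\in[m]$, draw $(c,F_e)\leftarrow$ SampleShift$(B,u)$ and set $c_e=c+\mathcal N(0,\beta^2I_d)$.
> 4. Return $p'$ and $(c_e,F_e)_e$.

### 3.1 Moving the public images to a lattice

Given $B$, define

$$\Lambda=\delta\,(\mathbb Z^d+q^{-1}B\mathbb Z^\ell).$$

This lattice contains $\delta\mathbb Z^d$ with index at most $q^\ell$. For $c\in\mathbb R^d$, let $D_c$ be the following efficiently samplable law on $\Lambda$. Draw $\mathbf s\in\mathbb Z_q^\ell$ uniformly, and then draw $y\in\delta(B\mathbf s/q+\mathbb Z^d)$ with probability proportional to $\gamma_{1/2}(y-c)$.

Consider two oracles. On input $c$, oracle $\mathcal O_0$ returns a draw from $\mathcal N(c,I_d/2)$. Oracle $\mathcal O_1$ returns a draw from $D_c$ plus independent noise $\mathcal N(0,\delta^2\alpha^2I_d)$.

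**Lemma 3.2** (Switch to a lattice). *Under Assumption 2.5, an efficient algorithm that knows $B$ and makes $t$ queries distinguishes $\mathcal O_0$ from $\mathcal O_1$ with advantage at most $t\alpha\sqrt d+N^{-\omega(1)}$.*

A public image is distributed as $\mathcal O_0(a_i)+\mathcal O_0(0)$. Let $\pi_i=\mathbb E_{a\sim P_i}D_a$. After the switch, the image is a lattice point $u_i\sim\pi_i*D_0$ plus tiny noise. A sum of $k$ such lattice points carries much less information than the set that produced it, however large $b$ is.

### 3.2 Expanding the law of a mask

A uniform $k$-subset can be drawn in two stages. First choose uniformly random disjoint blocks $V_1,\dots,V_k\subset[N]$ of size $M$. Then choose one uniform element from each block.

Fix $B$ and the blocks. Let $\mu_l$ be the empirical law of $(u_i)_{i\in V_l}$, and put

$$\bar\pi_l=\frac1M\sum_{i\in V_l}\pi_i,\qquad \bar\mu_l=\mathbb E\mu_l=\bar\pi_l*D_0,\qquad \Delta_l=\mu_l-\bar\mu_l.$$

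A subscript $T\subset[k]$ denotes convolution over $l\in T$. Given $u$, the lattice mask $\sum_{i\in S}u_i$ has law

$$\mu_{[k]}=\sum_{T\subset[k]}\Delta_T*\bar\mu_{[k]\setminus T}.$$

The term $T=\emptyset$ is the law of a completely fresh mask. Let $\mu_{\le J}$ be the sum of the terms with $|T|\le J$.

**Lemma 3.3** (Only low-order terms matter). *For every $B$ and every choice of blocks, $\mathbb E_u\|\mu_{[k]}-\mu_{\le J}\|_1\le N^{2-J/5}$.*

### 3.3 Sampling the shift

The truncation $\mu_{\le J}$ is a signed measure, and it involves all $k$ blocks. We move its dependence on $u$ into $J$ random blocks, which amplifies that dependence. We then restore positivity by smoothing with the Gaussian parts of $Js$ other blocks.

Let $\mathrm{clip}$ be the projection of $\mathbb R$ onto $[-\frac1{3k},\frac1{3k}]$. For $A\subset[k]$ with $|A|=J$ and $h\in\mathbb R^A$, define

$$\Phi(h)=\sum_{T\subset A}\omega_{|T|}\prod_{l\in T}h_l,\qquad \omega_j=\binom kj\Big/\binom Jj.$$

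If $\|h\|_\infty\le\frac1{3k}$, then $|\Phi(h)-1|\le(1+\frac1{3k})^k-1<\frac12$.

> **Algorithm 2.** SampleShift$(B,u)$
>
> 1. Draw the blocks and a uniform $J$-subset $A\subset[k]$. Let $A'$ consist of the first $Js$ elements of $[k]\setminus A$, and let $A''$ consist of the rest.
> 2. For $l\in A$, draw $N^\nu$ independent points $w\sim\bar\mu_l$ and define
> $$\hat h_l(y)=\mathrm{clip}\left(\frac{\operatorname{avg}_{i\in V_l}\gamma_{s/2}(y-u_i)}{\operatorname{avg}_{w}\gamma_{s/2}(y-w)}-1\right).$$
> 3. Draw independent $y_l\sim\bar\mu_l*D_0^{*s}$ for $l\in A$. Accept with probability $\frac12\Phi\big((\hat h_l(y_l))_{l\in A}\big)$, and otherwise repeat. After $N$ trials, keep the last draw.
> 4. Let $c$ be $\sum_{l\in A}y_l$ plus a draw from $\bar\pi_{A'}$. Let $F$ contain one uniform element of $V_l$ for each $l\in A''$. Return $(c,F)$.

Note that $|F|=k-J(s+1)\ge(1-\eta)k$.

**Lemma 3.4** (Resample a mask). *Fix $B$. Given $u$, consider the law of $\sum_{i\in S}u_i$ for a uniform $k$-subset $S$. Consider also the law of $c+\sum_{i\in F}\tilde u_i$, where $(c,F)$ comes from Algorithm 2 and the $\tilde u_i\sim\pi_i*D_0$ are fresh. The total variation distance between these laws has expectation at most $N^{-C_1}$ over $u$.*

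Algorithm 2 is efficient and needs no trapdoor for $\Lambda$. We can therefore apply Lemma 3.2 a second time and move the fresh images off the lattice. Appendix E gives the resulting proof of Theorem 3.1.

### 3.4 The number of mixed images is nearly optimal

**Proposition 3.5.** *Let $\log^2N\le k\le N^{1/10}$, $b\ge\log_2k$ and $d=\lceil C_*k\log N\rceil$, where $C_*$ is a large absolute constant. There is an $R$-smoothed public set with $R^2=O(\log^2N)$ for which the following holds. If $z_e\sim\mathcal N(0,I_d)$, an efficient attacker recovers $z_e$ from $(p,y_e)$ to within $2^{-b}$ in each pixel, with probability $1-o(1)$.*

Such recovery is impossible from (1). So the bound on $d$ in Theorem 3.1 cannot be improved by more than a factor $O(\log k)$, even when signs are erased. For polylogarithmic $k$ this factor is $O(\log\log N)$.

## 4 Sample Complexity When $k_{\mathsf{priv}}=2$

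### 4.1 Lower bounds for efficient attackers

**Theorem 4.1** (Reconstruction lower bound). *Assume the hypotheses of Theorem 3.1 and the model of Definition 2.3, with $n\le N^{O(1)}$ and $d\ge\log^2N$. Fix $\epsilon>0$. Except with negligible probability, the output $\hat x$ of any efficient attacker satisfies*

$$\mathrm{err}(\hat x,x_i)\ge\frac{1-2/\pi-\epsilon}{1+\lambda^2T_i}\qquad\text{for every }i\in[n].$$

*This holds even if the attacker is told all the pairs $E_e$.*

For $m\ge n\log n$, all $T_i$ are $O(m/n)$ with high probability. So for $\lambda=1/\sqrt2$ the error is $\Omega(n/m)$. In particular, no polynomial number of samples permits efficient recovery with negligible error.

The next statement makes no assumption on the distribution of the private data.

**Corollary 4.2** (Computational differential privacy). *Assume the hypotheses of Theorem 3.1. Let $z,z'$ be fixed inputs on which mechanism (1) satisfies the $(\epsilon_0,\delta_0)$ differential privacy inequality, with $\epsilon_0=O(1)$. Then every efficient test $\mathcal A$ of the attacker's view satisfies*

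$$\Pr_z[\mathcal A=1]\le e^{\epsilon_0}\Pr_{z'}[\mathcal A=1]+\delta_0+N^{-\omega(1)}.$$

### 4.2 Two attacks

In this subsection the public images are Gaussian ($R=0$), the parameters are admissible, and

$$d\ge\log^2N,\qquad n\to\infty,\qquad n\le N^{1/8},\qquad C_*n\log n\le m\le n^2, \tag{2}$$

where $C_*$ is a sufficiently large absolute constant. Put

$$L=\left\lceil\frac{C_*\log n}{\log(m/(n\log n))}\right\rceil.$$

Then $L=O(\log n)$ always, and $L=O(1)$ when $m\ge n^{1+\Omega(1)}$.

**Theorem 4.3** (Unbounded attack). *Let $k^{-1/2}\le\lambda\le1$ and $b\ge C_*L(1+k/d)\log N$. With probability $1-o(1)$, an exponential-time attacker recovers all private images up to relabeling, including their signs, with error at most $L2^{-b}/\lambda$ in each pixel.*

**Theorem 4.4** (Efficient attack). *Let $\lambda=1/\sqrt2$ and $b\ge\log_2N$. With probability at least $0.9$, a polynomial-time attacker outputs images $\hat x_i$ that satisfy, after relabeling,*

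$$\frac1n\sum_{i=1}^n\mathrm{err}(\hat x_i,x_i)=O\Big(\frac nm\log\frac mn\Big).$$

The second attack never looks at the public set. In this regime, treating the public images as noise, as in [CDG+21], is therefore optimal among efficient attacks up to a logarithm.

**Remark 4.5.** Take $k=\lfloor N^{1/10}\rfloor$, $d=\lfloor k/200\rfloor$, $n=\lfloor N^{1/8}\rfloor$, $m=\lfloor n^{3/2}\rfloor$ and $\lambda=k^{-1/2}$. Let $b$ be a large constant multiple of $\log N$. Theorem 4.3 recovers every pixel of every image with polynomially small error. However, with high probability $\lambda^2T_i=o(1)$ for all $i$. If SIVP with polynomial factors is hard, Theorem 4.1 shows that no efficient attacker improves on the constant image by more than $o(1)$.

## 5 Conclusion and Future Directions

We have based the average-case security of InstaHide on worst-case lattice problems, in a regime where the samples determine all private images. There the public images protect against efficient attackers as fresh noise would, although the attacker knows all of them. Three questions remain open here.

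- For centered Gaussian images, does erasing signs extend security from $d\approx k$ to $d\approx k^2$? Proposition 3.5 uses a nonzero mean.
- Can the factor $\log k$ between Theorem 3.1 and Proposition 3.5 be removed?
- Which weaker conditions on the public images can replace Gaussian smoothing?

## References

- [BGC+21] E. Borgnia et al. DP-InstaHide: Provably defusing poisoning and backdoor attacks with differentially private data augmentations. arXiv:2103.02079.
- [BPR12] A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. EUROCRYPT 2012.
- [CDG+21] N. Carlini et al. Is private learning possible with instance encoding? IEEE S&P 2021.
- [CLSZ21] S. Chen, X. Li, Z. Song, D. Zhuo. On InstaHide, phase retrieval, and sparse matrix factorization. ICLR 2021.
- [CSTZ22] S. Chen, Z. Song, R. Tao, R. Zhang. Symmetric sparse Boolean matrix factorization and applications. ITCS 2022.
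- [GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS 2022.
- [GVV24] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645.
- [HLM26] S. Hwang, Y. Li, K. Maeng. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- [HSLA20] Y. Huang, Z. Song, K. Li, S. Arora. InstaHide: Instance-hiding schemes for private distributed learning. ICML 2020.
- [HST+20] B. Huang, Z. Song, R. Tao, J. Yin, R. Zhang, D. Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877.
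- [IN96] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. J. Cryptology, 1996.
- [Leh74] P. Lehot. An optimal algorithm to detect a line graph and output its root graph. J. ACM, 1974.
- [LXW+22] X. Luo et al. A fusion-denoising attack on InstaHide with data augmentation. AAAI 2022.
- [MPRV09] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.
- [MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.
- [PRS17] C. Peikert, O. Regev, N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. STOC 2017.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
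- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [VV25] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.
- [Whi32] H. Whitney. Congruent graphs and the connectivity of graphs. Amer. J. Math., 1932.

# Appendix

**Roadmap.** Appendix A compares our results with existing attacks. Appendices B, C and D prove the three lemmas of Section 3. Appendix E proves the main theorem and its consequences. Appendix F analyzes the attacks.

## A Comparison With Existing Attacks

The table refers to Gaussian images with $\lambda=1/\sqrt2$. "Large" means $d\ge\mathrm{poly}(k)\log(N+n)$.

| Reference | Pixels | Attacker | Samples | Outcome |
|---|---|---|---|---|
| [CLSZ21] | large | polynomial time | $O(n^{4/3})$ | a few images, up to signs |
| [HST+20] | large | exponential time | $O(n\log n)$ | all images |
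| Theorem 4.3 | admissible | exponential time | $O(n\log n)$ | all images, to $O(2^{-b}\log n)$ |
| Theorem 4.4 | admissible | polynomial time | $m$ as in (2) | error $O(\frac nm\log\frac mn)$ |
| Theorem 4.1 | admissible | any efficient one | $n\log n\le m\le N^{O(1)}$ | error $\Omega(n/m)$ |

The framework of [HST+20] has four steps: estimating a Gram matrix, removing the public images, assigning pairs, and solving for the pixels. In our regime the intersection sizes and the pairs are still easy to find. The obstacle is the second step, and Theorem 3.1 shows that no other attack can avoid it.

## B Missing Proof for Lemma 3.2

Put $\xi=e^{-\log^2N}$ and $\Gamma=2R^2+4d$. Admissibility gives

$$d\le N,\qquad \Gamma=o(k\log N),\qquad 3k/\sqrt M\le N^{-0.34},\qquad q^\ell k^{3d}\le N^{k/480}. \tag{3}$$

For the last bound, note that $\ell\log q=O(k+\sqrt k\log N)=o(k\log N)$ and $3/2000<1/480$.

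For $y\in\Lambda$, let $G_{c,v}(y)=\det(\Lambda)\,\gamma_v(y-c)$. The following smoothing estimates are standard; see [MR07]. They hold for every $B$.

**Lemma B.1.** *For all $c,c'\in\mathbb R^d$:*

- *(a) $\sum_{y\in\Lambda}G_{c,v}(y)=e^{\pm\xi}$ for $v\ge1/4$, and $D_c=e^{\pm\xi}G_{c,1/2}$.*
- *(b) $G_{c,v}*G_{c',v'}=e^{\pm\xi}G_{c+c',v+v'}$ for $v,v'\ge1/2$. Hence $D_0^{*t}=e^{\pm2t\xi}G_{0,t/2}$.*
- *(c) For real $\theta$ and $v\ge1/4$,*
$$\sum_{y\in\Lambda}G_{c,v}(y)^\theta G_{c',v}(y)^{1-\theta}=e^{\pm\xi}\exp\Big(\frac{\theta(\theta-1)\|c-c'\|^2}{2v}\Big).$$
- *(d) If $u\sim\pi_i*D_0$ and $0\le\theta\le1/8$, then $\mathbb Ee^{\theta\|u\|^2}\le2e^{\theta\Gamma}$.*

*Proof.* (a) In one dimension, Poisson summation gives

$$\Big|\delta\sum_{y\in\delta\mathbb Z}\gamma_v(y-c)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2vj^2/\delta^2}\le3e^{-4\log^2N}.$$

Multiplying over $d\le N$ coordinates shows that $\delta^d\sum_y\gamma_v(y-c)=e^{\pm\xi}$, where $y$ ranges over any translate of $\delta\mathbb Z^d$. The lattice $\Lambda$ consists of $\delta^d/\det\Lambda$ such translates, and $D_c$ picks one of them uniformly. Both claims follow.

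(b) Completing the square gives

$$\gamma_v(x-c)\,\gamma_{v'}(y-x-c')=\gamma_{v+v'}(y-c-c')\,\gamma_{vv'/(v+v')}(x-c''),$$

where $c''$ does not depend on $x$. Since $vv'/(v+v')\ge1/4$, we can sum over $x\in\Lambda$ using (a).

(c) The summand equals the displayed exponential times $G_{\theta c+(1-\theta)c',v}(y)$. Apply (a).

(d) Given $a_i$, the law of $u$ is at most $e^{3\xi}G_{a_i,1}$. Also $\|u\|^2\le2R^2+2\|u-a_i\|^2$. By (a), the expectation is at most $e^{4\xi}e^{2\theta R^2}(1-4\theta)^{-d/2}\le2e^{\theta\Gamma}$. ∎

*Proof of Lemma 3.2.* By a hybrid argument, polynomially many LWE vectors with the same $B$ and independent $(\mathbf s,\mathbf e)$ are indistinguishable from independent uniform vectors.

Answer a query $c$ with a new challenge vector $\mathbf t$: return a point $x\in\delta(\mathbf t+\mathbb Z^d)$ with probability proportional to $\gamma_{1/2}(x-c)$. If $\mathbf t$ is uniform, then $x$ has density $e^{\pm\xi}\gamma_{1/2}(x-c)$. This is negligibly far from $\mathcal O_0(c)$.

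If $\mathbf t=B\mathbf s/q+\mathbf e$, then $x=u+\delta\mathbf e$, where $u\sim D_{c-\delta\mathbf e}$ given $\mathbf e$. By (a) and (c) with $\theta=1/2$, the Hellinger affinity of $D_{c-\delta\mathbf e}$ and $D_c$ is at least $\exp(-\|\delta\mathbf e\|^2/4-2\xi)$. Laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$, which here is at most $\|\delta\mathbf e\|+2\sqrt\xi$. So the answer is within $\alpha\sqrt d+2\sqrt\xi$ of $\mathcal O_1(c)$. Summing over the queries proves the lemma. ∎

## C Missing Proof for Lemma 3.3

Fix $T$ with $|T|=j>J$. We write $\mathbf i$ for an element of $\prod_{l\in T}V_l$. Convolution with a probability measure does not increase the $\ell_1$ norm, so we may discard such factors.

**Case 1: $j\le k/160$.** The measure $\bar\mu_{[k]\setminus T}$ has $K=D_0^{*\lfloor k/2\rfloor}$ as a convolution factor. By Lemma B.1(b), $K\le2G_{0,v}$ with $v=\lfloor k/2\rfloor/2\ge k/5$. It suffices to bound $\mathbb E\|\Delta_T*K\|_1$.

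Let $u'$ be an independent copy of $u$, with empirical laws $\mu_l'$. The blocks are independent, so $\Delta_T$ is the expectation over $u'$ of the convolution of the $\mu_l-\mu_l'$ for $l\in T$. Swapping $u_i$ with $u_i'$ preserves the joint law. Jensen's inequality therefore gives

$$\mathbb E\|\Delta_T*K\|_1\le\mathbb E\|Z\|_1,\qquad Z=M^{-j}\sum_{\mathbf i}\Big(\prod_{l\in T}\sigma_{i_l}\Big)Z_{\mathbf i}.$$

Here the $\sigma_i$ are independent uniform signs. The function $Z_{\mathbf i}$ is the convolution of $K$ with the differences of point masses at $u_{i_l}$ and $u'_{i_l}$. It is thus a signed sum of $2^j$ translates $K(\cdot-w)$, where each $w$ is a sum of $j$ of the $2N$ vectors $u_i,u_i'$.

Condition on these vectors, and let $\varrho$ be their largest norm. Put $j'=\lceil j/4\rceil$. Let $\mathcal C$ be the list of the $(2N)^{j'}$ points obtained by adding $j'$ of the vectors, with repetition, and multiplying by $j/j'$.

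For any $w$ as above, sample $j'$ of its summands independently and uniformly. This gives a point of $\mathcal C$ with mean $w$ and mean squared distance at most $j^2\varrho^2/j'$ from $w$. So some $c\in\mathcal C$ has $\|w-c\|^2\le4j\varrho^2$.

Define $H=\operatorname{avg}_{c\in\mathcal C}G_{c,v}$ and $\|f\|_H^2=\sum_yf(y)^2/H(y)$. Lemma B.1(c) with $\theta=2$ gives

$$\|K(\cdot-w)\|_H^2\le8|\mathcal C|\,e^{20j\varrho^2/k}.$$

The total mass of $H$ is at most 2, so $\|Z\|_1^2\le2\|Z\|_H^2$. The sign products for distinct $\mathbf i$ are orthonormal. Hence

$$\mathbb E_\sigma\|Z\|_1^2\le16\,(4/M)^j\,(2N)^{j/4+1}\,e^{20j\varrho^2/k}.$$

Since $20j/k\le1/8$, Lemma B.1(d) gives $\mathbb Ee^{20j\varrho^2/k}\le4Ne^{20j\Gamma/k}$. There are at most $k^j$ sets $T$ of size $j$. By (3), their total contribution is at most

$$12N\Big(\frac{2k}{\sqrt M}\,(2N)^{1/8}\,e^{10\Gamma/k}\Big)^j\le12N^{1-j/5}.$$

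**Case 2: $j>k/160$.** Let $\mathbb E_i$ average over $u_i$. Then

$$\Delta_T(y)=M^{-j}\sum_{\mathbf i}\Big[\prod_{l\in T}(\mathrm{Id}-\mathbb E_{i_l})\Big]\mathbf 1\Big\{\sum_{l\in T}u_{i_l}=y\Big\}.$$

Terms with distinct $\mathbf i$ are orthogonal in $L^2$, and the operator in brackets is an orthogonal projection. So $\mathbb E\Delta_T(y)^2\le M^{-j}\bar\mu_T(y)$, and

$$\mathbb E\|\Delta_T\|_1\le M^{-j/2}\sum_{y\in\Lambda}\sqrt{\bar\mu_T(y)}.$$

Put $W=k\sqrt{2\Gamma}$. Convexity and Lemma B.1(d) with $\theta=1/(2\Gamma)$ give $\sum_y\bar\mu_T(y)e^{\|y\|^2/W^2}\le2e^{1/2}<4$. Summing over the cosets of $\delta\mathbb Z^d$ gives

$$\sum_{y\in\Lambda}e^{-\|y\|^2/W^2}\le q^\ell(1+\sqrt\pi\,W/\delta)^d\le q^\ell k^{3d}\le N^{k/480}.$$

By Cauchy–Schwarz, $\sum_y\sqrt{\bar\mu_T(y)}\le2N^{k/960}$. The total contribution of Case 2 is therefore at most

$$\sum_{j>k/160}2N^{-j/3}N^{k/960}\le4N^{-k/960},$$

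which is negligible. Adding the two cases gives the bound $N^{2-J/5}$. ∎

## D Missing Proof for Lemma 3.4

By convexity of total variation, we may fix the blocks. Put

$$K=D_0^{*s},\qquad \rho_l=\bar\mu_l*K,\qquad \phi_l=\mu_l*K,\qquad h_l=\phi_l/\rho_l-1.$$

Then $h_l\rho_l=\Delta_l*K$. We write $\|f\|_{\rho_l}=\sum_y\rho_l(y)|f(y)|$, so that $\|h_l\|_{\rho_l}\le2$.

**Step 1: an exact identity.** Let $\kappa_A$ be the image under $(y_l)\mapsto\sum_ly_l$ of the signed measure

$$\Phi\big((h_l(y_l))_{l\in A}\big)\prod_{l\in A}\rho_l(y_l).$$

It has total mass 1. Expanding $\Phi$ gives

$$\kappa_A=D_0^{*Js}*\sum_{T\subset A}\omega_{|T|}\,\Delta_T*\bar\mu_{A\setminus T}.$$

We have $D_0^{*Js}*\bar\pi_{A'}=\bar\mu_{A'}$, and $\Pr_A[T\subset A]=1/\omega_{|T|}$ for $|T|\le J$. Therefore

$$\mu_{\le J}=\mathbb E_A\big[\kappa_A*\bar\pi_{A'}*\bar\mu_{A''}\big]. \tag{4}$$

Algorithm 2 and the fresh images $\tilde u_i$ supply the last two factors exactly. It remains to compare the law of $\sum_{l\in A}y_l$ with $\kappa_A$.

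**Step 2: $h_l$ is small.** We have

$$h_l(y)=\frac1M\sum_{i\in V_l}(X_i-\mathbb EX_i),\qquad X_i=\frac{K(y-u_i)}{\rho_l(y)}.$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|h_l(y)|^\nu\le C_\nu M^{-\nu/2}\operatorname{avg}_i\mathbb EX_i^\nu$.

Let $w,w'\sim\bar\mu_l$ be independent. Jensen's inequality gives $\rho_l(y)^{1-\nu}\le\mathbb EK(y-w')^{1-\nu}$. Parts (b), (c) and (d) of Lemma B.1 then yield

$$\begin{aligned}\sum_y\rho_l(y)\operatorname{avg}_i\mathbb EX_i^\nu&\le\mathbb E\sum_yK(y-w)^\nu K(y-w')^{1-\nu}\\&\le2\,\mathbb E\,e^{2\nu^2(\|w\|^2+\|w'\|^2)/s}\le8e^{4\nu^2\Gamma/s}=N^{o(1)}.\end{aligned} \tag{5}$$

Here we used that $\nu$ is constant and $s=\Theta(k)$. Since $|h-\mathrm{clip}(h)|\le(3k|h|)^\nu$, (3) gives

$$\mathbb E\|h_l-\mathrm{clip}(h_l)\|_{\rho_l}\le N^{o(1)}(3k/\sqrt M)^\nu\le N^{-0.34\nu+o(1)}.$$

**Step 3: the computed ratio is accurate.** Let $\hat\phi_l$ and $\hat\rho_l$ be the numerator and denominator in line 2 of Algorithm 2, each multiplied by $\det\Lambda$. By Lemma B.1(b), replacing $G_{0,s/2}$ by $K$ changes each of them negligibly in $\ell_1$.

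After this replacement, $\hat\phi_l$ becomes $\phi_l$, and $\hat\rho_l$ becomes an average of $N^\nu$ independent terms with mean $\rho_l$. The estimate (5) with exponent 2 and Cauchy–Schwarz give $\mathbb E\|\hat\rho_l-\rho_l\|_1\le N^{-\nu/2+o(1)}$.

The function $\rho\cdot\mathrm{clip}(\phi/\rho-1)$ is the median of $-\rho/(3k)$, $\phi-\rho$ and $\rho/(3k)$. It is therefore 1-Lipschitz in each of $\phi$ and $\rho$. Pointwise, this gives

$$\rho_l\,|\hat h_l-\mathrm{clip}(h_l)|\le|\hat\phi_l-\phi_l|+2|\hat\rho_l-\rho_l|.$$

Together with Step 2, we obtain $\mathbb E\|h_l-\hat h_l\|_{\rho_l}\le N^{-\nu/3}$.

**Step 4: rejection sampling.** Replace $h_l$ by $\hat h_l$ one factor at a time. Since $\sum_{T\subset A}\omega_{|T|}2^{|T|}\le(3k)^J$, we get

$$\Big\|\big(\Phi(h)-\Phi(\hat h)\big)\prod_{l\in A}\rho_l\Big\|_1\le(3k)^J\sum_{l\in A}\|h_l-\hat h_l\|_{\rho_l}.$$

The measure $\Phi(\hat h)\prod_l\rho_l$ is positive. Line 3 samples from its normalization, up to total variation distance $(3/4)^N$. Normalizing at most doubles the displayed error, because $\Phi(h)\prod_l\rho_l$ has mass 1.

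By (4) and Lemma 3.3, the expected distance in the lemma is at most

$$N^{2-J/5}+2J(3k)^JN^{-\nu/3}+(3/4)^N\le N^{-C_1}.\qquad∎$$

## E Missing Proofs for Theorem 3.1 and Its Consequences

*Proof of Theorem 3.1.* We change the real experiment in six steps.

1. **Add independent noise $\mathcal N(0,\beta^2I_d)$ to each mask.** Each coordinate of $z_e+r_e/\sqrt k$ is a standard normal plus an independent variable. The standard normal density sums to at most $2^b+1$ over any grid of spacing $2^{-b}$. So a shift by $t$ changes the rounded value with probability at most $|t|(2^b+1)$. This step costs at most $md\beta(2^b+1)$.

2. **Generate the public images with $\mathcal O_1$ instead of $\mathcal O_0$.** Lemma 3.2 applies with $2N$ queries. Now $p_i=u_i+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,2\delta^2\alpha^2I_d)$.

3. **Delete the $\zeta_i$ from the masks, keeping them in the public set.** Shifting $\mathcal N(0,\beta^2I_d)$ by $\zeta$ changes it by at most $\|\zeta\|/\beta$ in total variation. This step costs at most $m\alpha\sqrt{2kd}/\beta$.

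4. **Replace each $\sum_{i\in S_e}u_i$ by $c+\sum_{i\in F_e}\tilde u_{e,i}$, using Algorithm 2.** Given $B$, $u$ and $\zeta$, these sums are independent and identically distributed in both experiments. By Lemma 3.4, this step costs at most $mN^{-C_1}$.

5. **Add independent noise $\mathcal N(0,2\delta^2\alpha^2I_d)$ to each $\tilde u_{e,i}$.** The cost is bounded as in step 3. Each fresh image is now distributed as $\mathcal O_1(a)+\mathcal O_1(0)$, with a fresh $a\sim P_i$.

6. **Generate the fresh images with $\mathcal O_0$ instead of $\mathcal O_1$.** The rest of the experiment, including Algorithm 2, can be run efficiently from $B$. So Lemma 3.2 applies with at most $2mk$ queries.

The final experiment is the simulated one, with the noise of step 1 included in $c_e$. By the choice of $\alpha$, $\beta$ and $C_1$, each step costs $O(N^{-C-2})$. ∎

*Proof of Theorem 4.1.* We first show that $\mathrm{Var}|X|\ge(1-2/\pi)v$ for $X\sim\mathcal N(a,v)$. By scaling and symmetry, take $v=1$ and $a\ge0$. Equality holds at $a=0$, and

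$$\frac{d}{da}\mathrm{Var}|X|=2\,\mathrm{Cov}(|X|,\operatorname{sign}X)=2\,\mathrm{Cov}\big(|X|,\tanh(a|X|)\big)\ge0.$$

Now run the attacker in the simulated experiment, and fix $i$. Condition on the pairs, the other private images, and the vectors (1). Then $x_i$ is independent of $\hat x$ and is Gaussian with covariance $vI_d$, where

$$v=\Big(1+\frac{\lambda^2T_i}{1-\eta}\Big)^{-1}\ge\frac{1-\eta}{1+\lambda^2T_i}.$$

For fixed $\hat x$, the function $\psi(x)=\||\hat x|-|x|\|_2$ is 1-Lipschitz, and $\mathbb E\psi(x_i)^2\ge(1-2/\pi)vd$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\psi(x_i)\le v$. By Gaussian concentration,

$$\psi(x_i)^2\ge(1-2/\pi-\epsilon/2)\,vd$$

except with probability $e^{-\Omega(\epsilon^2d)}$. Take $\eta=\epsilon/2$, where we may assume $\epsilon<1-2/\pi$, and apply a union bound over $i$. The conclusion then fails with negligible probability in the simulated experiment.

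Failure can be tested efficiently when $\mathsf{aux}$ contains the private images and the pairs. By Theorem 3.1, its probability in the real experiment is at most $N^{-C}+N^{-\omega(1)}$ for every $C$. ∎

*Proof of Corollary 4.2.* The simulated view is the same randomized function of (1) for $z$ and for $z'$, so it satisfies the privacy inequality. Passing to the real views adds at most $(1+e^{\epsilon_0})N^{-C}$, and $C$ is arbitrary. ∎

## F Missing Proofs for the Attacks

### F.1 The graph of private pairs

Assume (2). The sets $S_e$ are pairwise disjoint except with probability at most $m^2k^2/N=o(1)$. We condition on this event in F.1–F.3. Split the samples by index into three nearly equal groups, and view the pairs of each group as a multigraph on $[n]$.

**Lemma F.1.** *With probability $1-o(1)$, every $T_i$ lies in $[m/n,4m/n]$ and the following property holds.*

**(W)** *In each group, any two vertices, equal or not, are joined by a walk of odd length less than $L$.*

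*Proof.* Consider a group with $m'$ edges, and put $D=2m'/n\le n$. By Chernoff's bound, all its degrees lie in $[D/2,2D]$ with probability $1-o(1)$. This gives the bounds on $T_i$.

The adjacency matrix $H$ has mean $\frac D{n-1}(\mathbf 1\mathbf 1^\top-I)$. Its centered summands have norm at most 2, and their total variance is at most $D$. The matrix Bernstein inequality [Tro12] gives

$$\Pr[\|H-\mathbb EH\|\ge t]\le2n\,e^{-t^2/(2D+4t/3)}.$$

So with probability $1-o(1)$, the degree-normalized adjacency matrix $\tilde H$ is within $\theta=O(\sqrt{n\log n/m})$ of a rank-one matrix. For large $C_*$ we have $\theta\le(n\log n/m)^{1/4}$.

Thus all eigenvalues of $\tilde H$ other than the eigenvalue 1 have modulus at most $\theta$. The top eigenvector has entries $\sqrt{\deg(i)/(2m')}\ge1/\sqrt{2n}$. Hence $(\tilde H^t)_{ij}\ge\frac1{2n}-\theta^t$, which is positive for some odd $t<L$. ∎

Under (W), the numbers $|E_e\cap E_f|$ determine all pairs in polynomial time, up to relabeling the vertices. Indeed, merging samples whose pairs coincide gives the line graph of a connected simple graph. A root graph can be computed in polynomial time [Leh74]. For connected graphs on at least five vertices, every isomorphism of line graphs is induced by an isomorphism of the graphs [Whi32].

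### F.2 Proof of Theorem 4.3

Write $\tilde y_e=z_e+r_e/\sqrt k$. A *candidate* consists of pairs $E_e'$ satisfying (W), pairwise disjoint $k$-sets $S_e'$, and images $x_i'$, such that the vectors

$$\tilde y_e'=\lambda\sum_{i\in E_e'}x_i'+k^{-1/2}\sum_{i\in S_e'}p_i$$

satisfy $\||\tilde y_e'|-y_e\|_\infty\le2^{-b-1}$. The truth is a candidate with probability $1-o(1)$. The attacker finds some candidate by enumerating pairs, sets and pixel signs, and solving a linear program for $x'$. For any candidate there are signs $\tau_{e,t}$ with

$$|\tilde y'_{e,t}-\tau_{e,t}\,\tilde y_{e,t}|\le2^{-b}\qquad\text{for all }e\text{ and all pixels }t. \tag{6}$$

**Two typical events.** Fix the true pairs and sets. Consider triples $(c,v,\tau)$, where $c\in\mathbb Z^m$ has $\|c\|_1\le L$, $v\in\mathbb Z^N$ has $\|v\|_1\le kL$, and $\tau\in\{\pm1\}^{\operatorname{supp}(c)\times[d]}$. Define

$$X_t=\sum_ec_e\tau_{e,t}\,\tilde y_{e,t}-k^{-1/2}\sum_iv_i\,p_{i,t}.$$

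Call pixel $t$ *balanced* if $v=\sum_ec_e\tau_{e,t}\mathbf 1_{S_e}$, and *small* if $|X_t|\le L2^{-b}$. The $X_t$ are independent Gaussians. If $t$ is unbalanced, then $X_t$ has variance at least $1/k$, so $t$ is small with probability at most $L\sqrt k\,2^{-b}$.

By the assumption on $b$, both of the following hold with probability $1-o(1)$.

- (i) Every triple whose pixels are all small has a balanced pixel. The failure probability is at most $(2m+1)^L(2N+1)^{kL}2^{Ld}(L\sqrt k\,2^{-b})^d$.
- (ii) In every triple with $v=\sum_ec_e\mathbf 1_{S_e}$, each small pixel is balanced. The failure probability is at most $d(2m+1)^L2^LL\sqrt k\,2^{-b}$.

**Every candidate has the true public sets and signs.** Fix a candidate and a sample $e$. By (W), the endpoints of $E_e'$ are joined by a short odd walk in each of the two groups that do not contain $e$. The alternating sum of the edge indicators along either walk equals $\mathbf 1_{E_e'}$.

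This gives two vectors $c\in\mathbb Z^m$ whose supports intersect exactly in $\{e\}$. Each satisfies

$$\|c\|_1\le L,\qquad c_e=1,\qquad \sum_fc_f\mathbf 1_{E_f'}=0.$$

For either vector put $v=\sum_fc_f\mathbf 1_{S_f'}$. The candidate's private images cancel in $\sum_fc_f\tilde y_f'$, so by (6) every pixel is small. By (i), some pixel is balanced. Each of the two families of sets is pairwise disjoint, so comparing supports gives

$$\bigcup_{f\in\operatorname{supp}c}S_f'=\bigcup_{f\in\operatorname{supp}c}S_f.$$

Intersecting the identities for the two vectors $c$ gives $S_e'=S_e$.

This holds for every $e$, so (ii) now shows that every pixel is balanced. Since $c_e=1$, it follows that $\tau_{e,t}=1$ for all $t$.

**Recovering the images.** By (6), the attacker now knows each $\sum_{i\in E_e}x_i$ to within $2^{-b}/\lambda=o(1)$ in each pixel. Since $d\ge\log^2N$, Bernstein's inequality shows that, with probability $1-o(1)$, all inner products of these estimates equal $d(|E_e\cap E_f|+o(1))$. By F.1 this determines the pairs.

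Finally, the alternating sum of the pair sums along an odd closed walk at $i$ equals $2x_i$. A walk of length less than $L$ gives the claimed accuracy. ∎

### F.3 Proof of Theorem 4.4

**Finding the pairs.** We use the folded Gaussian idea of [CLSZ21]. For $e\ne f$, the variables $\tilde y_{e,t}$ and $\tilde y_{f,t}$ have variance 2 and correlation $\rho=|E_e\cap E_f|/4$. So

$$\mathbb E|\tilde y_{e,t}\,\tilde y_{f,t}|=\frac4\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big),$$

which takes three distinct values as $|E_e\cap E_f|$ ranges over $\{0,1,2\}$. By Bernstein's inequality, with probability $1-o(1)$ every $\langle y_e,y_f\rangle/d$ is within $o(1)$ of the corresponding value. By F.1 this determines the pairs.

**Estimating a pixel.** Fix $i$ and $t$, and write $x=x_{i,t}$. The attacker computes

$$U=2\operatorname{avg}_{e:\,i\in E_e}y_{e,t}^2-3,\qquad \hat x_{i,t}=\sqrt{\max(U,0)}.$$

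We analyze this estimator with the true pairs. Condition on the set of samples that use $i$, and suppose that $T_i\ge m/n$. For these samples write $\tilde y_{e,t}=x/\sqrt2+\chi_e$. Given the pairs, the $\chi_e$ are centered, jointly Gaussian and independent of $x$. Each has variance $3/2$. Two of them have covariance $1/2$ if their pairs coincide, and 0 otherwise.

Let $v$ be the average entry of their covariance matrix, and put $\epsilon=n/m$. Then

$$\mathbb Ev\le\frac3{2T_i}+\frac1{2(n-1)}\le3\epsilon.$$

Without rounding,

$$U-x^2=2\sqrt2\,x\operatorname{avg}_e\chi_e+2\big(\operatorname{avg}_e\chi_e^2-\tfrac32\big).$$

Given $x$ and the pairs, this has second moment at most $(8x^2+12)v$. The rounding error in $U$ has conditional second moment $O(4^{-b}(1+x^2))$, and $4^{-b}\le\epsilon$. Thus

$$\mathbb E\big[(U-x^2)^2\mid x\big]=O\big(\epsilon(1+x^2)\big).$$

We also have

$$(\hat x_{i,t}-|x|)^2\le\min\big\{|U-x^2|,\;(U-x^2)^2/x^2\big\}.$$

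Use the first bound when $|x|\le\sqrt\epsilon$ and the second otherwise. Integrating over $x$ gives $O(\epsilon\log(1/\epsilon))$. Averaging over $i$ and $t$ and applying Markov's inequality completes the proof. ∎

### F.4 Proof of Proposition 3.5

Put $\theta=3\sqrt{\log N}$ and $a_i=(\theta/\sqrt k)\mathbf 1$ for all $i$. Then $R^2=d\theta^2/k=O(\log^2N)$. Before rounding, each pixel of the mixture is distributed as $\mathcal N(\theta,2)$. All pixels are positive except with probability at most $dN^{-9/4}=o(1)$, so taking absolute values changes nothing.

The attacker knows $g_i=p_i-a_i$. By Bernstein's inequality and a union bound, with probability $1-o(1)$, for all $i\in[N]$,

$$\frac1d\langle g_i,\;y_e-\theta\mathbf 1\rangle=\frac{\mathbf 1\{i\in S_e\}}{\sqrt k}+O\Big(\sqrt{\frac{\log N}d}+2^{-b}\Big).$$

For large $C_*$, thresholding at $1/(2\sqrt k)$ identifies $S_e$. Subtracting $r_e/\sqrt k$ from $y_e$ then gives $z_e$ to within $2^{-b}$ in each pixel. ∎
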